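# On the number of eigenvalues needed to start functional iterations for M/G/1 type Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional iterations for the minimal nonnegative solution $G$ of $X=\sum_{i\ge0}A_iX^i$ can be accelerated by a starting matrix that shares eigenvalues and eigenvectors with $G$. Favati and Meini, who proposed this technique, left open how the number of eigenvalues can be chosen in advance. We show that it is governed by a symmetric eigenvalue problem built from the data. We assume an irreducible phase process, finite mean jumps and that $G$ has no zero row; the drift is arbitrary. If $p$ eigenvalues of the symmetric problem lie below a threshold $\sigma$, then sharing fewer than $2p$ eigenvalues, through a weighted generalized inverse, makes the Bernoulli iteration converge without breakdown at rate at most $1-\sigma/4$. We also bound the number of steps needed for a given weighted error, in terms of $p$, $\sigma$ and the logarithm of a connectivity constant only. In the worst case, the relation between the number of eigenvalues and the rate is optimal up to a constant factor in each.

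## 1 Introduction

A Markov chain of M/G/1 type has states $(m,a)$, where $m\ge0$ is the level and $a\in\{1,\dots,k\}$ is the phase. For $m\geq1$ it moves from $(m,a)$ to $(m-1+i,b)$ with probability $A_i(a,b)$, $i\ge0$. If $A_i=0$ for $i>2$, it is a quasi-birth-death process (QBD). The central step in its numerical solution [1], [18] is the computation of the minimal nonnegative solution $G$ of

$$X=\sum_{i=0}^{+\infty}A_iX^i. \tag{1}$$

The entry $G^m(a,b)$ is the probability that the chain, started at $(m,a)$, reaches level 0 and first does so in phase $b$.

Throughout the paper we assume that $\sum_iA_i$ is irreducible and row stochastic, that $\sum_i iA_i$ is finite, and that $G$ has no zero row. The last condition holds, in particular, when $G$ is stochastic. Our matrices are the transposes of those in [8].

The classical functional iterations have the form

$$X_{n+1}=(I-H(X_n))^{-1}K(X_n), \tag{2}$$

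where $H(X)=\sum_iH_iX^i$ and $K(X)=\sum_iK_iX^i$ have nonnegative coefficients and $H(X)X+K(X)=\sum_iA_iX^i$. The choice $H=0$ gives the natural iteration, and $K=A_0$ gives the $U$-based iteration. Meini [17] explained why a stochastic $X_0$ improves on $X_0=0$. Favati and Meini [8] then let $X_0$ share $h$ eigenpairs with $G$. Assuming convergence, they bounded the rate in terms of the remaining eigenvalues and of other matrices that depend on $G$. In one of their experiments, passing from $h=1$ to $h=2$ cut the number of steps from 2763 to 34. In the other it saved only a fifth of the steps. They remarked that they could not determine the right $h$ beforehand.

Later work has produced faster iterations [2], shift techniques that remove one eigenvalue [13] or several [3], [14], and a doubling algorithm that accepts a starting matrix [4]. Their rates are again expressed through unknown eigenvalues. Once nonnegativity is lost, absence of breakdown is usually assumed; see [11] for a proof in a case with a single shift. The eigenvalues of $G$ are zeros of $\det(zI-\sum_iA_iz^i)$. The number of these zeros inside and on the unit circle is known [10], and more is known for reversible sources [7]. We know of no general bound, in terms of the phase dynamics, on how many lie near the circle.

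In this paper we obtain such a bound and turn it into a rule for choosing $h$. With the transitions out of the first $\ell$ levels we associate a symmetric eigenvalue problem, with eigenvalues $0=\sigma_1\le\sigma_2\le\dots\le1$. It involves only the blocks $A_i$ and the stationary vector of their sum. The integer $\ell\geq1$ is free, and the abstract describes the case $\ell=1$. Let $|\lambda_1|\ge\dots\ge|\lambda_k|$ be the eigenvalues of $G$, fix $\sigma\in(0,1]$, and let $p$ be the number of $\sigma_i$ smaller than $\sigma$. We prove the following results.

- For every $h\le k$ we have $\prod_{i\le h}|\lambda_i|^{2\ell}\le\prod_{i\le h}(1-\sigma_i)$. Hence fewer than $2p$ eigenvalues satisfy $|\lambda|^\ell>1-\sigma/4$ (Theorem 4).

- If $X_0$ shares these eigenvalues through a suitably weighted generalized inverse, the Bernoulli iteration (4) below never breaks down and converges to $G$. For a QBD this is the $U$-based iteration. The error, weighted by the stationary flows, is at most $\varepsilon$ once $n\geq\ell$ and
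$$n\ \ge\ \frac{8\ell}{\sigma}\Big(14p+\log\frac{\ell\sqrt\kappa}{\sigma\varepsilon}\Big) \tag{3}$$
(Theorem 6). The connectivity constant $\kappa$ must be finite for (3), and is at most 1 when $A_0$ is diagonal. The bound has no further dependence on $k$, on the drift, or on the conditioning of the eigenvectors.

- For $\ell=1$ and any prescribed $0=\sigma_1<\sigma_2\le\dots\le\sigma_q\le1/2$, there is a QBD on which no starting matrix of rank $h$, $1\le h<q$, gives this iteration a rate below $(1-\sigma_{h+1})^2$ (Theorem 8). Our rule gives the rate $1-\sigma_{h+1}/4$, or better, with fewer than $2h$ eigenvalues.

The first result also bounds in advance the rates of [8] for the iterations (2), under the hypotheses of Corollary 7. Convergence remains a hypothesis there, and Section 4 shows that the unweighted start of [8] can indeed fail. All our statements concern exact arithmetic, and the cost of computing the shared invariant subspace is not included.

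Section 2 proves a nonasymptotic error bound for the weighted start. Section 3 determines the number of eigenvalues to share. Section 4 contains the lower bound and two further examples.

## 2 Error bound and starting approximation

Let $\pi$ be the stationary row vector of $\sum_iA_i$, let $\mathbf 1$ be the vector of ones, and put

$$\alpha_i=\pi A_i\quad(i\ge0),\qquad \beta_j=\sum_{i>j}\alpha_i\quad(j\ge1).$$

For a nonnegative row vector $\alpha$, write $\|v\|_\alpha^2=\sum_a\alpha(a)|v(a)|^2$. We abbreviate the seminorm $\|v\|_{\alpha_0}$ to $\|v\|$. The spectral radius is denoted by $\rho(\cdot)$.

With $U=\sum_{i\ge1}A_iG^{i-1}$ one has $G=\sum_{t\ge0}U^tA_0$ [18]. Since $G$ has no zero row, every phase leads, in the graph of the substochastic matrix $U$, to a row of $U$ with sum less than 1. So $I-U$ is nonsingular and $G=(I-U)^{-1}A_0$. In particular, $\|v\|=0$ implies $A_0v=0$, and hence $Gv=0$.

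We use the Bernoulli iteration (compare [6])

$$X_n=S_n^{-1}A_0,\qquad S_n=I-A_1-\sum_{i\ge2}A_iX_{n-i+1}\cdots X_{n-1},\qquad n\ge1, \tag{4}$$

with $X_m=X_0$ for $m<0$. It is the $U$-based iteration with the powers of the last iterate replaced by products of successive iterates. When (1) is polynomial, Horner's rule gives both iterations the same arithmetic cost per step.

Let $GW=W\Lambda$, where $W$ is $k\times h$ of full column rank and $\Lambda$ is nonsingular. Let $\mathcal W$ be the range of $W$, and let $M=\mathrm{Diag}(\alpha_0)$. The matrix $W^*MW$ is nonsingular, because $\|Wc\|=0$ implies $W\Lambda c=GWc=0$. Our starting approximation is

$$X_0=W\Lambda(W^*MW)^{-1}W^*M=GP,\qquad P=W(W^*MW)^{-1}W^*M, \tag{5}$$

with $X_0=P=0$ if $h=0$. The start used in [8] has $I$ in place of $M$. The projector $P$ is orthogonal for $\|\cdot\|$, and $X_0^j=G^jP$ for $j\ge1$.

We measure errors by

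$$\mathrm{err}(X)=\sup_{\|v\|\le1}\|(G-X)v\|_\omega,\qquad \omega(a)=\pi(a)(A_0\mathbf 1)(a)+\beta_1(a).$$

The weight $\omega(a)$ is the stationary flow that leaves phase $a$ downwards or enters it from below.

For a bounded sequence $f=(f_m)_{m\ge0}$ in $\mathbb C^k$, define the energy and the flux

$$\mathcal E_n(f)=\sum_{m=1}^n\sum_{i\ge0}\sum_{a,b}\pi(a)A_i(a,b)\,|f_{m-1+i}(b)-f_m(a)|^2,$$

$$\mathcal J_m(f)=\|f_m\|^2-\sum_{j\ge1}\|f_{m+j}\|_{\beta_j}^2 .$$

The last series converges because $\sum_i iA_i$ is finite. We call $f$ *harmonic at level* $m$ if $f_m=\sum_iA_if_{m-1+i}$. Indefinite forms like $\mathcal J_m$ appear in the Wiener–Hopf theory of Markov processes [22].

**Lemma 1** *If $f$ is bounded and harmonic at levels $1,\dots,n$, then*

$$\mathcal E_n(f)=\mathcal J_0(f)-\mathcal J_n(f). \tag{6}$$

*The form $J(v)=\|v\|^2-\sum_{j\ge1}\|G^jv\|_{\beta_j}^2$ satisfies*

$$0\le J(v)\le\|v\|^2,\qquad J(v)-J(G^nv)=\mathcal E_n\big((G^mv)_{m\ge0}\big). \tag{7}$$

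*Proof.* Expand the squares and use harmonicity. The $m$-th term of $\mathcal E_n(f)$ becomes

$$\sum_{i\ge0}\|f_{m-1+i}\|_{\alpha_i}^2-\|f_m\|_\pi^2 .$$

This equals $\mathcal J_{m-1}(f)-\mathcal J_m(f)$, since $\alpha_0+\alpha_1+\beta_1=\pi$ and $\beta_j-\beta_{j+1}=\alpha_{j+1}$. Summing over $m$ gives (6). The sequence $(G^mv)$ is harmonic at all positive levels, which gives the identity in (7).

It remains to prove $J\ge0$. Start the chain at $(m,a)$ and stop it when it reaches level 0 or a level above $n$. Award $v(b)$ if it stops at $(0,b)$, and 0 otherwise. Let $f^{(n)}_m(a)$ be the expected award. Then $f^{(n)}$ is harmonic at levels $1,\dots,n$ and vanishes above level $n$, so (6) gives

$$\mathcal J_0(f^{(n)})\ge\mathcal J_n(f^{(n)})=\|f_n^{(n)}\|^2\ge0.$$

As $n\to\infty$ we have $f^{(n)}_m\to G^mv$, with all entries bounded by $\|v\|_\infty$. Dominated convergence gives $J(v)\ge0$. □

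To pass to an unweighted norm, let $R_n$ be the least constant such that $\|f_1\|_\infty^2\le R_n\mathcal E_n(f)$ whenever $f_0=0$. It is nonincreasing in $n$. It is finite for large $n$, by the Cauchy–Schwarz inequality along a path from each state $(1,a)$ to level 0.

**Theorem 2** *Let $X_0$ be given by (5). Then all the matrices $S_n$ in (4) are nonsingular, and*

$$\|(G-X_n)v\|_\omega\le\|(I-P)G^nv\|\qquad(n\ge1,\ v\in\mathbb C^k). \tag{8}$$

*With $d_n=\sup_{\|v\|\le1}\|(I-P)G^nv\|$ we have $\mathrm{err}(X_n)\le d_n$, and $\|G-X_n\|_\infty\le\sqrt{R_n}\,d_n$ whenever $R_n$ is finite.*

*Proof.* Suppose that $X_1,\dots,X_{n-1}$ are defined. Given $f_0$ and $f_1$, put

$$f_m=X_{n-m+1}f_{m-1},\qquad m\ge2. \tag{9}$$

Then $f_{n+j}=G^jPf_n$ for $j\ge1$, so $f$ is bounded. For $1\le m\le n$, harmonicity at level $m$ reads $S_{n-m+1}f_m=A_0f_{m-1}$. It therefore holds at levels $2,\dots,n$, and it holds at level 1 exactly when $S_nf_1=A_0f_0$.

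First let $f_0=0$ and $S_nf_1=0$. Then $\mathcal J_0(f)\le0$, while

$$\mathcal J_n(f)=\|(I-P)f_n\|^2+J(Pf_n).$$

Lemma 1 forces $\|(I-P)f_n\|=0$. Hence $G(I-P)f_n=0$, and $f_{n+j}=G^jf_n$ for all $j\ge0$. Harmonicity at level $n$ now reads $(I-U)f_n=A_0f_{n-1}$, that is, $f_n=Gf_{n-1}$. Repeating this step at levels $n-1,\dots,1$ gives $f_1=Gf_0=0$. Thus $S_n$ is nonsingular.

Next let $f_0=v$ and $f_1=X_nv$. Put $u_m=G^mv$ and $e=u-f$. The sequence $e$ is harmonic at levels $1,\dots,n$, with $e_0=0$ and $e_1=(G-X_n)v$. For $j\ge1$,

$$e_{n+j}=G^j(u_n-Pf_n)=G^j\big((I-P)u_n+Pe_n\big).$$

The two vectors in the last bracket are orthogonal. Since $J\ge0$, it follows that

$$\sum_{j\ge1}\|e_{n+j}\|_{\beta_j}^2\le\|(I-P)u_n\|^2+\|Pe_n\|^2 .$$

As $\|Pe_n\|\le\|e_n\|$, we get $\mathcal J_n(e)\ge-\|(I-P)u_n\|^2$. Now (6) yields

$$\mathcal E_n(e)+\sum_{j\ge1}\|e_j\|_{\beta_j}^2\le\|(I-P)G^nv\|^2. \tag{10}$$

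The terms of $\mathcal E_n(e)$ with $m=1$ and $i=0$, together with $\|e_1\|_{\beta_1}^2$, add up to $\|e_1\|_\omega^2$. This proves (8). The bound in the infinity norm follows from (10) and $\|v\|\le\|v\|_\infty$. □

In particular, let $r$ be the spectral radius of $G$ on $\mathbb C^k/\mathcal W$. Then the *rate* $\limsup_n\|G-X_n\|_\infty^{1/n}$ is at most $r$, and $X_n\to G$ if $r<1$. No sign condition on $X_0$ is needed. The proof treats $X_0$ as a boundary condition at level $n$ that is exact on selected modes, as is done for wave problems [15].

## 3 Choosing the number of eigenvalues

Let $\mathcal H$ be the Hilbert space $\mathbb C^k/\{v:\|v\|=0\}$. Its dimension $k_0$ is the number of nonzero columns of $A_0$. The matrix $G$ induces an operator on $\mathcal H$, which has the same nonzero eigenvalues with the same multiplicities.

Fix $\ell\ge1$ and define a quadratic form on $\mathcal H$ by

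$$N(v)=\inf\{\mathcal E_\ell(f):\ f \text{ bounded},\ f_0=v\}. \tag{11}$$

Let $\sigma_1\le\dots\le\sigma_{k_0}$ be its eigenvalues relative to $\|v\|^2$, and put $\sigma_i=1$ for $i>k_0$. A constant $f$ shows that $\sigma_1=0$. Taking $f_m=0$ for $m\geq1$ shows that $N(v)\le\|v\|^2$, so $\sigma_i\le1$.

When (1) is polynomial, $\mathcal E_\ell$ is the Laplacian form of a finite undirected weighted graph, and $N$ is its Schur complement onto level 0. The $\sigma_i$ are then Steklov eigenvalues of this graph (compare [12]). Using a symmetrized form to study a nonreversible chain is a familiar idea [9]. The difficulty here is that $G$ is unknown, and the next lemma gets around it by means of $J$.

We write $s_1\ge s_2\ge\cdots$ for singular values, with $s_i=0$ beyond the dimension.

**Lemma 3** *For every $t>0$ there is a Hilbert norm $|\cdot|_t$ on $\mathcal H$ such that $J(v)\le|v|_t^2\le(1+t)\|v\|^2$, the operator $G$ is a contraction for $|\cdot|_t$, and in this norm*

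$$s_i(G^\ell)^2\le1-\frac{\sigma_i}{1+t},\qquad i\ge1 .$$

*Proof.* The powers of $G$ are bounded. By the Jordan form, there is a positive definite form $\Gamma$ on $\mathcal H$ with $\Gamma(Gv)\le\Gamma(v)$, and we scale it so that $\Gamma(v)\le\|v\|^2$. Put $|v|_t^2=J(v)+t\Gamma(v)$. By (7), $G$ is a contraction and

$$|G^\ell v|_t^2\le|v|_t^2-N(v).$$

For $i\le k_0$, the eigenvectors of $N$ with indices $i,\dots,k_0$ span a subspace of codimension $i-1$. On it, $N(v)\ge\sigma_i\|v\|^2\ge\sigma_i|v|_t^2/(1+t)$. The minimax principle completes the proof. □

**Theorem 4** *For $1\le h\le k$,*

$$\prod_{i=1}^h|\lambda_i|^{2\ell}\le\prod_{i=1}^h(1-\sigma_i). \tag{12}$$

*If $0<\sigma\le1$ and $p=\#\{i:\sigma_i<\sigma\}$, then at most $2p-1$ eigenvalues of $G$, counted with multiplicity, satisfy*

$$|\lambda|^\ell>1-\sigma/4. \tag{13}$$

*Proof.* For $h>k_0$ both sides of (12) vanish. For $h\le k_0$, Weyl's inequality [21] states that $\prod_{i\le h}|\lambda_i|^\ell\le\prod_{i\le h}s_i(G^\ell)$ in any Hilbert norm. Apply Lemma 3 and let $t\to0$.

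The second claim is trivial if $2p>k$. Otherwise (12) with $h=2p$ gives $|\lambda_{2p}|^{4p\ell}\le(1-\sigma)^p$. Hence $|\lambda_{2p}|^\ell\le(1-\sigma)^{1/4}\le1-\sigma/4$. □

Eigenvalues alone do not bound the number of steps, since the powers of a nonnormal matrix may start to decay very late. The next lemma shows that the delay is controlled by $p$ rather than by the dimension. Its proof uses the standard tool of perturbation determinants (see, e.g., [5]). In this lemma only, $\|\cdot\|$ denotes a general Hilbert norm and its operator norm.

**Lemma 5** *Let $T$ be a contraction on a finite dimensional Hilbert space, and let $p\ge1$ and $0<\delta\le1/2$. If $s_{p+1}(T)\le1-\delta$ and $\rho(T)\le1-\delta/2$, then*

$$\|T^n\|\le6^{6p}(1-\delta/4)^n,\qquad n\ge0 .$$

*Proof.* Put $\tau=1-\delta$, $r_0=1-\delta/2$, $r=1-\delta/4$ and $r_1=1+\delta$. Cutting the singular values at $\tau$ gives $T=T_0+\delta BC$. Here $\|T_0\|\le\tau$, and $B$ and $C$ are contractions from and to $\mathbb C^p$, respectively. Set

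$$Y(z)=(zI-T_0)^{-1},\qquad \Phi(z)=I_p-\delta\,CY(z)B.$$

Then $\|Y(z)\|\le1/(|z|-\tau)$ for $|z|>\tau$, and $\det\Phi(z)=\det(zI-T)/\det(zI-T_0)$.

On $\{|z|>r_0\}\cup\{\infty\}$ the matrix $\Phi$ is analytic and nonsingular, with $\|\Phi\|\le3$. So $\psi=\log(3^p/|\det\Phi|)$ is nonnegative and harmonic there. On $|z|=r_1$ we have $\|\Phi-I\|\le1/2$, so $\psi\le p\log6$. Harnack's inequality, in the variable $r_0/z$, gives

$$\psi(re^{\mathrm i\vartheta})\le\frac{(r+r_0)(r_1-r_0)}{(r-r_0)(r_1+r_0)}\,\psi(r_1e^{\mathrm i\vartheta})\le6p\log6 .$$

Therefore $\|\Phi^{-1}\|\le\|\Phi\|^{p-1}/|\det\Phi|\le6^{6p}/3$ on $|z|=r$.

By the Woodbury identity and Cauchy's formula,

$$T^n=T_0^n+\frac{\delta}{2\pi \mathrm i}\oint_{|z|=r}z^n\,Y(z)B\,\Phi(z)^{-1}CY(z)\,dz .$$

For a unit vector $x$, Parseval's identity shows that the mean of $\|Y(z)x\|^2$ on $|z|=r$ is

$$\sum_{j\ge0}\frac{\|T_0^jx\|^2}{r^{2j+2}}\le\frac1{r^2-\tau^2}\le\frac4{3r\delta}.$$

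The same bound holds for $Y(z)^*$. The Cauchy–Schwarz inequality now gives $\|T^n\|\le\tau^n+\frac49\,6^{6p}r^n\le6^{6p}r^n$. □

Let $\kappa\le+\infty$ be the least constant such that

$$\|f_\ell-f_{\ell-1}\|^2\le\kappa\,\mathcal E_{2\ell}(f)\qquad\text{for all bounded } f. \tag{14}$$

Like the $\sigma_i$, it is defined without reference to $G$. If $A_0$ is diagonal, the left side is part of the sum $\mathcal E_{2\ell}(f)$, so $\kappa\le1$. If the chain with levels in $\mathbb Z$ and blocks $A_i$ is irreducible, then $\kappa$ is finite for all large $\ell$. Indeed, each $(\ell,a)$ is then joined to $(\ell-1,a)$ by a path within levels $1,\dots,2\ell$.

We can now prove the main result.

**Theorem 6** *Let $0<\sigma\le1$ and $p=\#\{i:\sigma_i<\sigma\}$. Let $\mathcal W$ be the sum of the generalized eigenspaces of $G$ for the eigenvalues satisfying (13), and let $X_0$ be given by (5). Then $\dim\mathcal W\le2p-1$, the iteration (4) is well defined, and it converges to $G$ with rate at most $(1-\sigma/4)^{1/\ell}$. If $\kappa$ is finite, then*

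$$\mathrm{err}(X_n)\le d_n\le\frac{\ell\sqrt\kappa}{\sigma}\exp\Big(14p-\frac{\sigma n}{8\ell}\Big),\qquad n\ge\ell. \tag{15}$$

*Proof.* Everything except the bound on $d_n$ follows from Theorems 2 and 4.

Identify $\mathcal W$ with its image in $\mathcal H$. Give $\mathcal H/\mathcal W$ the quotient norm of $|\cdot|_t$, and let $T$ be the operator that $G^\ell$ induces on it. By the choice of $\mathcal W$, $\rho(T)\le1-\sigma/4$. Moreover, $T$ is unitarily equivalent to a compression of $G^\ell$. By Lemma 3 it is a contraction, and for small $t$

$$s_{p+1}(T)^2\le1-\frac{\sigma}{1+t}\le(1-\sigma/2)^2 .$$

Apply Lemma 5 with $\delta=\sigma/2$, and put $r=1-\sigma/8$. Since $G$ also induces a contraction on the quotient,

$$\min_{w\in\mathcal W}|G^mv-w|_t\le6^{6p}\,r^{\lfloor m/\ell\rfloor}\sqrt{1+t}\,\|v\|,\qquad m\ge0. \tag{16}$$

We now return to the seminorm $\|\cdot\|$. By (14) and (7), every vector $x$ satisfies

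$$\|G^{\ell-1}(I-G)x\|^2\le\kappa J(x)\le\kappa|x|_t^2 .$$

Take $x=G^mv-w$, where $w$ is the minimizer in (16). Since $\mathcal W$ is invariant, $I-P$ annihilates $G^{\ell-1}(I-G)w$. Letting $t\to0$, we obtain

$$\|(I-P)(G^{m+\ell-1}-G^{m+\ell})v\|\le\sqrt\kappa\,6^{6p}\,r^{\lfloor m/\ell\rfloor}\|v\| .$$

Sum over $m\ge n-\ell+1$. The vectors on the left add up to $(I-P)G^nv$, because $(I-P)G^m\to0$. Each value of $\lfloor m/\ell\rfloor$ occurs at most $\ell$ times and is at least $n/\ell-2$. Hence

$$d_n\le\frac{8\ell\sqrt\kappa}{\sigma}\,6^{6p}\,r^{n/\ell-2}.$$

Finally, $r\le e^{-\sigma/8}$ and $8r^{-2}6^{6p}\le11\cdot6^{6p}\le e^{14p}$. □

For a QBD, the matrix $X_n$ with $n=2^j+1$ can be obtained without the intermediate iterates. The sequence (9) solves a block tridiagonal system on levels $1,\dots,n$. This system is nonsingular by Theorem 2, and $X_0$ occurs only in its last diagonal block. The submatrix on levels $2,\dots,n-1$ is a nonsingular M-matrix, so $j$ steps of ordinary cyclic reduction [1] eliminate these levels and leave a nonsingular system of size $2k$. Thus the accuracy (15) costs $O(k^3\log n)$ operations once $X_0$ is known.

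We close the section with the classical iterations. Let the drift $\pi\sum_i(i-1)A_i\mathbf 1$ be negative, and put

$$V(z)=\sum_{j\ge0}z^j\sum_{i>j}A_iG^{i-j-1},\qquad Q(z)=(I-H(G))^{-1}\big(V(z)-H(G)\big).$$

Then $\rho(V(1))<1$ [1, Theorem 4.14]. Suppose that $X_0$ shares with $G$ linearly independent eigenvectors for a set of eigenvalues that contains 1 and is closed under conjugation, and that (2) converges to $G$. Theorems 2 and 3 of [8] state that the rate is at most the largest value of $\rho(Q(\lambda))$ over the unshared eigenvalues $\lambda$.

**Corollary 7** *Under these hypotheses, suppose that no unshared eigenvalue satisfies (13), a condition that concerns at most $2p-1$ eigenvalues. Then the $U$-based iteration has rate at most $r=(1-\sigma/4)^{1/\ell}$. If $A_0\mathbf 1\ge\theta\mathbf 1$ with $\theta>0$, every iteration (2) has rate at most $r^c$, where $c=\theta/(2\log(2/\theta))$.*

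*Proof.* Since $V(0)=U\ge H(G)$, the series $Q$ has nonnegative coefficients. So $\rho(Q(\lambda))\le\rho(Q(r))$ for $|\lambda|\le r$. The comparison theorem for regular splittings [20], applied to $I-V(x)$, gives $\rho(Q(x))\le\rho(V(x))<1$ for $0\le x\le1$. For the $U$-based iteration $Q(0)=0$, so $Q(r)\le rQ(1)$. This proves the first claim.

If $A_0\mathbf 1\ge\theta\mathbf 1$, the row sums of $V(\theta/2)$ are at most $(1-\theta)/(1-\theta/2)\le e^{-\theta/2}$. By Kingman's theorem [16], $\rho(V(e^s))$ is a log-convex function of $s$. Since $\theta/2<r<1$, interpolation between $\theta/2$ and 1 gives $\rho(V(r))\le r^c$. □

## 4 Sharpness and examples

We first show that the $\sigma_i$ describe the worst case correctly, however a starting matrix of given rank is chosen. Every start of the form (5), and every start constructed in [8] from $h$ eigenpairs, has rank at most $h$.

**Theorem 8** *Let $0=\zeta_1<\zeta_2\le\dots\le\zeta_q\le1/2$. There is a QBD with $2q$ phases and zero drift such that, for $\ell=1$, we have $\kappa\le1$ and $\sigma_j=\zeta_j$ for $j\le q$, and such that the following holds. If $1\le h<q$ and $X_0$ is any matrix of rank at most $h$ for which (4) is defined, then*

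$$\mathrm{err}(X_n)\ge\frac{\sigma_2}{8}\,(1-\sigma_{h+1})^{2n},\qquad n\ge1 .$$

*Proof.* Put $b_j=\zeta_j/(2-2\zeta_j)\le1/2$ and $\eta=b_2$. Let $\gamma_j\in[0,b_j]$ solve

$$\gamma_j+\frac{\gamma_j\eta}{\gamma_j+\eta}=b_j .$$

Then $0=\gamma_1<\gamma_2\le\dots\le\gamma_q$. Let $\Pi_j$ be the orthogonal projector on $\mathbb R^q$ that keeps the first $j-1$ coordinates and averages the others. As in Soules' construction [19], the symmetric matrix

$$L=\sum_{j<q}(\gamma_{j+1}-\gamma_j)(I-\Pi_j)$$

has eigenvalues $\gamma_1,\dots,\gamma_q$, zero row sums and negative off-diagonal entries. Its diagonal entries are at most $1/2$. Define

$$A_0=\frac12\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad A_1=\frac12\begin{pmatrix}(1-\eta)I-L&\eta I\\ \eta I&(1-\eta)I-L\end{pmatrix},\quad A_2=\frac12\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

These blocks are nonnegative, and their sum is symmetric, stochastic and irreducible. So $\pi$ is uniform and the drift is zero. Since $A_0$ is diagonal, $\kappa\le1$.

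In (11) the upward transitions cost nothing, since we may take $f_2=f_1$. Diagonalizing $L$ splits the remaining problem into $q$ scalar ones:

$$\sigma_j=\min_{x,y}\Big(|x-1|^2+2\gamma_j(|x|^2+|y|^2)+2\eta|x-y|^2\Big)=\frac{2b_j}{1+2b_j}=\zeta_j .$$

Let $Z_n$ be the iterates (4) started from 0, which converge to $G$ [1]. Their second block column vanishes, and their $(2,1)$ block is diagonal in the eigenbasis of $L$. With $c=1+\eta+\gamma_j$, its $j$-th diagonal entry $t_n$ satisfies

$$t_0=0,\qquad t_{n+1}=\phi(t_n),\qquad \phi(t)=\frac{\eta+t}{c^2-\eta(\eta+t)} .$$

The function $\phi$ maps $[0,1]$ into itself, and $\phi'\ge c^{-2}$ there. Thus $t_n$ increases to a limit $t_\infty\ge t_1\ge\eta/4\ge\sigma_2/8$, and $t_\infty-t_n\ge t_\infty c^{-2n}$. For $j\le h+1$ we have $c\le1+2b_{h+1}=1/(1-\sigma_{h+1})$. So the $(2,1)$ block of $G-Z_n$ has at least $h+1$ singular values that are no smaller than $\frac{\sigma_2}{8}(1-\sigma_{h+1})^{2n}$.

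The identity

$$X_n-Z_n=(I-A_1-A_2X_{n-1})^{-1}A_2\,(X_{n-1}-Z_{n-1})\,Z_n$$

shows that $X_n-Z_n$ has rank at most $h$. Hence the $(2,1)$ block of $G-X_n$ has spectral norm at least $\frac{\sigma_2}{8}(1-\sigma_{h+1})^{2n}$. This norm is at most $\mathrm{err}(X_n)$, because all entries of $\omega$, and the first $q$ entries of $\alpha_0$, equal $1/(4q)$. □

On the same chain, Theorem 6 with $\sigma=\sigma_{h+1}$ gives a rate of at most $1-\sigma_{h+1}/4$ with rank less than $2h$. No start of rank $h$ gives a rate below $1-2\sigma_{h+1}$. We do not claim that the term $14p$ in (15) is optimal.

**A Markov modulated queue.** Consider an exponential server of rate $\mu$, in an environment with irreducible generator $\Theta$ and stationary vector $\pi$. Customers arrive in Poisson batches of finite mean, without changing the phase. The arrival rate and the batch distribution depend arbitrarily on the phase. Uniformization at rate $\tau$ gives $A_0=(\mu/\tau)I$, so $\kappa\le1$.

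Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_k$ be the eigenvalues of $L=-(\Theta+\Theta^\dagger)/2$, where $\Theta^\dagger$ is the adjoint for $\|\cdot\|_\pi$. Take $\ell=1$. The arrivals contribute nothing to (11) if $f_m=f_1$ for $m\ge2$, and then

$$\tau\,\mathcal E_1(f)=\mu\|f_1-f_0\|_\pi^2+2\langle f_1,Lf_1\rangle_\pi .$$

Minimizing over $f_1$, and using (12), we find

$$\sigma_j=\frac{2\gamma_j}{\mu+2\gamma_j},\qquad \prod_{j\le h}|\lambda_j|^2\le\prod_{j\le h}\frac1{1+2\gamma_j/\mu}.$$

Thus the bounds on the number of eigenvalues and on the number of steps do not depend on the arrivals at all. They hold uniformly below, at and above saturation. For load at most 1, the choice $\sigma=\sigma_2$ gives $p=1$ and $X_0=\mathbf 1\pi$, so no eigenvalue of $G$ has to be computed. If there are no arrivals and $\Theta$ is reversible, then $\lambda_j=1/(1+\gamma_j/\mu)$, and (12) is exact to first order in the ratios $\gamma_j/\mu$.

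**Failure of the unweighted start.** For $0<\epsilon\le1/2$, and with $\mathbf e_i$ the coordinate vectors, let

$$G=\frac14\begin{pmatrix}1&2-\epsilon&1+\epsilon\\1&2&1\\1&1&2\end{pmatrix},\qquad A_2=\tfrac14\mathbf e_1\mathbf e_1^t,\qquad A_1=0,\qquad A_0=G-A_2G^2 .$$

Then $A_0$ is positive, $A_0+A_2$ is stochastic and the drift is negative. The minimal solution is therefore stochastic, and so equals $G$. Its eigenvalues are $1$, $1/4$ and $0$. The vector $y=(1,\epsilon-1,-\epsilon)^t$ satisfies $y^tG=0$.

Replace each of phases 1 and 2 by $\nu$ copies, and spread every transition evenly over the copies of its target. This operation respects sums and products of matrices, so we may keep computing with $3\times3$ matrices. It turns the Euclidean inner product into the one with weights $\Delta=\mathrm{Diag}(\nu,\nu,1)$. The start of [8] that shares the two dominant eigenpairs through the ordinary generalized inverse is then

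$$X_0=G+x_0y^t,\qquad x_0=-\frac{G\Delta^{-1}y}{y^t\Delta^{-1}y}\ \longrightarrow\ \frac{G\mathbf e_3}{\epsilon}\quad(\nu\to\infty).$$

Since $y^tx_0=0$, the natural iteration gives $X_n=G+t_n\mathbf e_1y^t$ for $n\ge1$, where

$$t_1=\tfrac14\,\mathbf e_1^tGx_0,\qquad t_{n+1}=\tfrac14\,t_n\big(\tfrac14+t_n\big).$$

As $\nu\to\infty$, $t_1$ tends to a limit of at least $1/(16\epsilon)$. For $\epsilon=1/100$ and large $\nu$ we thus have $t_1>4$, and the iteration diverges.

The $U$-based iteration can fail at its first step. Indeed,

$$\det(I-A_2X_0)\longrightarrow\frac78-\frac1{16\epsilon}\qquad(\nu\to\infty),$$

and this limit is negative at $\epsilon=1/100$ and positive at $\epsilon=1/2$. For every large $\nu$, some intermediate $\epsilon$ therefore makes $I-A_2X_0$ singular. With the same eigenpairs and the weights (5), Theorem 2 shows that the $U$-based iteration is well defined and converges.

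## References

[1] D. A. Bini, G. Latouche, and B. Meini. *Numerical Methods for Structured Markov Chains*. Oxford University Press, 2005.

[2] D. A. Bini, G. Latouche, and B. Meini. A family of fast fixed point iterations for M/G/1-type Markov chains. *IMA J. Numer. Anal.*, 42, 2022. arXiv:2008.11051.

[3] D. A. Bini and B. Meini. Generalization of the Brauer theorem to matrix polynomials and matrix Laurent series. arXiv:1512.07118.

[4] D. A. Bini and B. Meini. A defect-correction algorithm for quadratic matrix equations, with applications to quasi-Toeplitz matrices. arXiv:2212.09491.

[5] M. Demuth, F. Hanauska, M. Hansmann, and G. Katriel. Estimating the number of eigenvalues of linear operators on Banach spaces. *J. Funct. Anal.*, 268, 2015. arXiv:1409.8569.

[6] J. E. Dennis, J. F. Traub, and R. P. Weber. Algorithms for solvents of matrix polynomials. *SIAM J. Numer. Anal.*, 15:523–533, 1978.

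[7] A. I. Elwalid, D. Mitra, and T. E. Stern. Statistical multiplexing of Markov modulated sources: theory and computational algorithms. In *Proc. 13th International Teletraffic Congress*, 1991.

[8] P. Favati and B. Meini. On functional iteration methods for solving nonlinear matrix equations arising in queueing problems. *IMA J. Numer. Anal.*, 19:39–49, 1999.

[9] J. A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.*, 1:62–87, 1991.

[10] H. R. Gail, S. L. Hantler, and B. A. Taylor. Spectral analysis of M/G/1 and G/M/1 type Markov chains. *Adv. Appl. Probab.*, 28:114–165, 1996.

[11] C.-H. Guo. Comments on a shifted cyclic reduction algorithm for quasi-birth-death problems. *SIAM J. Matrix Anal. Appl.*, 24:1161–1166, 2003.

[12] A. Hassannezhad and L. Miclo. Higher order Cheeger inequalities for Steklov eigenvalues. *Ann. Sci. Éc. Norm. Supér.*, 53:43–88, 2020.

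[13] C. He, B. Meini, and N. H. Rhee. A shifted cyclic reduction algorithm for quasi-birth-death problems. *SIAM J. Matrix Anal. Appl.*, 23:673–691, 2001.

[14] B. Iannazzo and F. Poloni. A subspace shift technique for nonsymmetric algebraic Riccati equations. arXiv:1011.1363.

[15] J. B. Keller and D. Givoli. Exact non-reflecting boundary conditions. *J. Comput. Phys.*, 82:172–192, 1989.

[16] J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math. Oxford*, 12:283–284, 1961.

[17] B. Meini. New convergence results on functional iteration techniques for the numerical solution of M/G/1 type Markov chains. *Numer. Math.*, 78:39–58, 1997.

[18] M. F. Neuts. *Structured Stochastic Matrices of M/G/1 Type and Their Applications*. Marcel Dekker, 1989.

[19] G. W. Soules. Constructing symmetric nonnegative matrices. *Linear Multilinear Algebra*, 13:241–251, 1983.

[20] R. S. Varga. *Matrix Iterative Analysis*. Prentice Hall, 1962.

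[21] H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. *Proc. Nat. Acad. Sci. USA*, 35:408–411, 1949.

[22] D. Williams. A new look at 'Markovian' Wiener–Hopf theory. In *Séminaire de Probabilités XLI*. Springer, 2008.
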